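\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\ii}{\mathbf i}
\newcommand{\Prob}{\mathrm{Prob}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\range}{range}

\title{Error correction in large VARs: the optimal rate of estimation}
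\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how accurately the coefficients of a cointegrated Gaussian vector autoregression can be estimated when the number of series, $N$, is proportional to the number of periods, $T$. No sparsity is assumed and the error covariance is unknown. If the cointegration rank is at most $r$, then the minimax error for an entry of the error correction matrix is $T^{-1/(2r+1)}$, up to logarithmic factors. Thus all entries can be estimated consistently, but the classical rate $T^{-1/2}$ is lost already with one cointegrating relationship, and no polynomial rate survives if the rank is unbounded. We also find the rate under any lower bound on the speed of adjustment. Slower adjustment makes estimation harder, in contrast to the theory for fixed $N$. The results rest on a formula which expresses the error correction matrix through the first autocorrelation of the increments and a matrix square root.
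\end{abstract}

\section{Introduction}

\subsection{Motivation}

A cointegrated vector autoregression (VAR) of order one is usually written in the error correction form
\begin{equation}\label{eq_var}
 \Delta X_t=\Pi X_{t-1}+\mu+\eps_t,\qquad t=1,\dots,T,
\end{equation}
where $X_t\in\R^N$; see \cite{EG,Joh}. The rank of $\Pi$ counts the long-run relationships and its rows span them. The entry $\Pi_{ij}$ measures how series $i$ responds to the level of series $j$. Questions about Granger causality, weak exogeneity, or the speed of return to equilibrium are questions about these entries. For fixed $N$, least squares recovers each of them with an error of order at most $T^{-1/2}$, whatever the rank is \cite{SSW,Joh}.

When $N$ is comparable to $T$, the classical approximations fail, as Onatski and Wang \cite{OW1,OW2} showed. For this regime Bykhovskaya and Gorin \cite{BG} constructed a test of $\Pi=0$ with correct asymptotic size. They extended it to higher orders in \cite{BGk}, and \cite{BGrev} is a survey. Testing is the first stage of a cointegration analysis, and \cite[Section 3.2]{BG} asks what can be estimated after it. A count of parameters given there suggests that a rank proportional to $N$ leaves little hope, while a bounded rank is the favourable case. To our knowledge, the precision attainable for the entries of $\Pi$ has not been determined, even for rank one.

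Several papers study individual coefficients in large time series models. The bias of least squares in a non-stationary VAR grows with the dimension \cite{AHT}. Mikusheva and S{\o}lvsten \cite{MS} show that least squares can be inconsistent with proportionally many weakly exogenous regressors. They give a $\sqrt T$-consistent correction when the feedback lasts finitely many periods. Granger causality tests for large non-stationary VARs are developed under sparsity in \cite{HMS}, and coordinatewise inference for dense regressions with a serially dependent design in \cite{LT}. In each of these settings a suitable correction restores the usual inference. One might expect the same for \eqref{eq_var} with bounded rank, where $\Pi$ has only $O(N)$ free parameters. We show that this is false and find the correct rate.

\subsection{Results}

We consider Gaussian systems \eqref{eq_var} which are integrated of order one and have $\mathrm{rank}(\Pi)\le r$, with $r$ fixed and $N$ proportional to $T$. Theorem \ref{thm_main} states that, up to powers of $\log T$, the smallest worst-case error in estimating $\Pi_{ij}$ is
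\[
 T^{-1/(2r+1)} .
\]
This is $T^{-1/3}$ for one cointegrating relationship, $T^{-1/5}$ for two, and so on. We construct an estimator which attains this rate for all $N^2$ entries simultaneously, and we prove that no estimator does better for even one entry. The same rate governs the entries of the error covariance matrix, in particular the forecast error variance of a single series.

The theorem also describes the role of the speed of adjustment. If the non-zero eigenvalues of $\Pi$ are known to be at least $\kappa\ge T^{-1/(2r+1)}$ in modulus, then the optimal error is $T^{-1/2}\kappa^{1/2-r}$. For any fixed $\kappa>0$, however small, this is the parametric rate. As $\kappa$ decreases the error grows, at a pace determined by the rank.

\subsection{Techniques}

The starting point is an identity which we have not seen stated elsewhere. Choose coordinates in which $\Var(\Delta X_t)=I$, and let $C=\Cov(\Delta X_{t+1},\Delta X_t)$. Then
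\begin{equation}\label{eq_sqrt}
 \Pi=C-(CC^*)^{1/2},
\end{equation}
where $^*$ denotes transposition. The increments are stationary, and $C$ is easy to estimate entry by entry. All the difficulty is in the square root, which is singular at the unit roots.

This places the problem next to the estimation of non-smooth functionals \cite{LNS,CL} and of finite mixtures \cite{HK,WY}. From that literature we borrow the use of moment matching for lower bounds and of moment fitting for upper bounds. Estimating spectral moments by products of independent pieces of data follows Kong and Valiant \cite{KV1,KV2}. Our filters are the exponential smoothers familiar from IVX instruments \cite{KMS}. One step of the lower bound is the second moment computation used for spiked models \cite{PWBM}; see also \cite{OMH}.

Two further arguments are needed to make the exponents match. In the upper bound the adjustment speeds may lie on many different scales. We handle them all at once by applying the Cayley--Hamilton theorem to a single fractionally filtered operator. In the lower bound we hide $r$ cointegrated pairs among random walks. The prior on their position is chosen so that the posterior is Gaussian, up to a negligible truncation. As in \cite{BG}, the idea is to pass to a nearby model in which an exact computation is possible.

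\subsection{Outline of the paper}

Section \ref{sec_setting} defines the class of models and the estimator. Section \ref{sec_results} states and discusses the main theorem. Section \ref{sec_outline} derives it from three propositions, and Section \ref{sec_concl} lists what remains open. The propositions are proved in the Appendix.

\section{Setting}\label{sec_setting}

\subsection{Building block}

In \eqref{eq_var} the errors are i.i.d.\ $\mathcal N(0,\Lambda)$, and $\Pi$, $\Lambda$, $\mu$ are unknown. Put $A=I+\Pi$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A constant $K\ge2$ is fixed throughout.

\begin{definition}\label{def_class}
For an integer $r\ge1$ and $\kappa\in[0,1/2]$, the class $\cP(r,\kappa)$ consists of the pairs $(\Pi,\Lambda)$ such that:
\begin{enumerate}
\item[(a)] $\mathrm{rank}(\Pi)\le r$, and the non-zero eigenvalues of $\Pi$ have modulus at least $\kappa$;
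\item[(b)] $K^{-1}I\le\Lambda\le KI$;
\item[(c)] $\Psi(z)=(1-z)(I-Az)^{-1}$ is analytic in $|z|<1$ and satisfies $\|\Psi(z)\|\le K$ there.
\end{enumerate}
\end{definition}

The function $\Psi$ is the transfer function from the errors to the increments. Condition (c) is therefore a uniform version of the requirement that $X_t$ be at most $I(1)$. It implies that $\R^N=\ker\Pi\oplus\range\Pi$, and that the eigenvalues of $A$ on $\range\Pi$ lie in the open unit disc.

Write $\Pi X_t+\mu=\bar\mu+\zeta_t$ with $\bar\mu\in\ker\Pi$ and $\zeta_t\in\range\Pi$, and put $Y_t=\Delta X_t-\bar\mu$. Then
\begin{equation}\label{eq_state}
 Y_t=\zeta_{t-1}+\eps_t,\qquad \zeta_t=\zeta_{t-1}+\Pi Y_t=A\zeta_{t-1}+\Pi\eps_t .
\end{equation}
We assume that $\zeta_0$ has the stationary distribution and is independent of $\eps_1,\eps_2,\dots$. The increments are then stationary, with spectral density $f(\omega)=\Psi(e^{-\ii\omega})\Lambda\Psi(e^{-\ii\omega})^*\le K^3I$ with respect to $d\omega/2\pi$. For complex matrices $^*$ includes conjugation. Set
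\[
 \Sigma=\Var(\Delta X_t),\qquad C=\Cov(\Delta X_{t+1},\Delta X_t),\qquad U=\Var(\zeta_t)=\Sigma-\Lambda .
\]
Note that $K^{-1}I\le\Sigma\le K^3I$.

A shift of all levels can be absorbed into $\mu$. Accordingly, an estimator is a function of $\Delta X_1,\dots,\Delta X_T$, as is the test statistic of \cite{BG}. We use the asymptotic regime of that paper: for fixed $\gamma_1,\gamma_2>0$,
\begin{equation}\label{eq_regime}
 N,T\to\infty,\qquad T/N\in[2+\gamma_1,\gamma_2].
\end{equation}

\subsection{Estimation procedure}\label{sec_proc}

Put $\theta=T^{-1/(2r+1)}$.

\textbf{Step 1.} Let $T_0=\lceil(1+\gamma_1/4)N\rceil$ and $n=\lfloor(T-2T_0)/(8r+4)\rfloor$. Cut the sequence of increments into two stretches of length $T_0$ followed by $4r+2$ stretches of length $2n$. Group them in consecutive pairs, take the difference within each pair, and divide by $\sqrt2$. This gives mean zero series $Y^{(0)}$ of length $T_0$ and $Y^{(1)},\dots,Y^{(2r+1)}$ of length $2n$.

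\textbf{Step 2.} Compute
\[
 \widehat\Sigma=\frac1{T_0}\sum_{t=1}^{T_0}Y^{(0)}_tY^{(0)*}_t,\qquad \widehat\Omega=\Bigl(1-\frac N{T_0}\Bigr)\widehat\Sigma^{-1}.
\]

\textbf{Step 3.} Let $\cL=\{\theta,2\theta,4\theta,\dots\}\cap[\theta,4]$ and $F_\lambda(z)=\lambda/(1+\lambda-z)$. Let $\cD$ be the set of filters
\[
 \frac{F_{\lambda_1}(z)\cdots F_{\lambda_p}(z)}{\sqrt{\min_l\lambda_l}},\qquad \lambda_1,\dots,\lambda_p\in\cL,\quad 1\le p\le 2r(2r+1).
\]
For a filter $\varphi(z)=\sum_{h\ge0}\varphi_hz^h$ define
\[
 C_\varphi=\sum_{h\ge0}\varphi_h\Cov(\Delta X_{t+h+1},\Delta X_t),\qquad
 \widehat C^{(l)}_\varphi=\frac1n\sum_{t=1}^n\sum_{h=0}^{n-1}\varphi_hY^{(l)}_{t+h+1}Y^{(l)*}_t .
\]

\textbf{Step 4.} The \emph{moments} of the pair $(i,j)$ are $\Sigma_{ij}$ and all the numbers
\begin{equation}\label{eq_moments}
 \bigl(G_1\Sigma^{-1}G_2\Sigma^{-1}\cdots G_m\Sigma^{-\sigma}\bigr)_{ij},\qquad 1\le m\le 2r+1,\quad \sigma\in\{0,1\},
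\end{equation}
where each $G_l$ is $C_\varphi$ or $C_\varphi^*$ for some $\varphi\in\cD$. Compute the sample moments: use $\widehat\Sigma_{ij}$ for $\Sigma_{ij}$, use $\widehat\Omega$ for $\Sigma^{-1}$, and estimate $G_l$ from $Y^{(l)}$.

\textbf{Step 5.} Choose a model in $\cP(r,\kappa)$ which minimizes, to within $1/T$, the largest discrepancy between its moments of the pair $(i,j)$ and the sample moments. Report its $(i,j)$ entries as $\widehat\Pi_{ij}$ and $\widehat\Lambda_{ij}$. For measurability, the choice is made from a countable family whose moment vectors are dense.

\section{Asymptotic results}\label{sec_results}

\subsection{Large $(N,T)$ rate of estimation}

Define
\[
 \bar\kappa=\max\bigl(\kappa,\,T^{-1/(2r+1)}\bigr),\qquad \rho_T=T^{-1/2}\,\bar\kappa^{\,1/2-r}.
\]
For $\kappa=0$ this gives $\rho_T=T^{-1/(2r+1)}$.

\begin{theorem}\label{thm_main}
Fix $r\ge1$, assume \eqref{eq_regime}, and let $\kappa\in[0,1/2]$ depend on $T$ in any way. The suprema below run over $(\Pi,\Lambda)\in\cP(r,\kappa)$ and $\mu\in\R^N$.
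\begin{enumerate}
\item[(I)] There is a constant $c$ such that the estimator of Section \ref{sec_proc} satisfies
\[
 \sup\ \Prob\Bigl(\max_{i,j}\bigl(|\widehat\Pi_{ij}-\Pi_{ij}|+|\widehat\Lambda_{ij}-\Lambda_{ij}|\bigr)>\rho_T(\log T)^{c}\Bigr)\to0 .
\]
\item[(II)] For any indices $i,j$, equal or not, and any sequence of estimators $\widehat\vartheta$,
\[
 \liminf_{N,T\to\infty}\ \sup\ \Prob\Bigl(|\widehat\vartheta-\Pi_{ij}|>\rho_T(\log T)^{-2r-1}\Bigr)\ge\frac12 .
\]
The same holds with $\Lambda_{ij}$ in place of $\Pi_{ij}$.
\end{enumerate}
\end{theorem}

The classes increase with $r$, so part (II) has the following consequence.

\begin{corollary}
If $r=r_T\to\infty$, however slowly, then for no $\epsilon>0$ is there an estimator of $\Pi_{ij}$ whose error is $O_p(T^{-\epsilon})$ uniformly over $\cP(r_T,0)$.
\end{corollary}

\begin{remark}
Part (II) also holds if the process starts at $X_0=0$ and $\mu$ is an unknown constant. Indeed, $X_t-X_0$ solves \eqref{eq_var} with intercept $\Pi X_0+\mu$. This intercept is independent of the errors and can be regarded as drawn from a prior.
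\end{remark}

\subsection{Theorem \ref{thm_main} and the role of the rank: Discussion}

\subsubsection{What can be estimated}
The theorem supports the view of \cite{BG} that bounded rank is the tractable case, because it is exactly the case with a polynomial rate over $\cP(r,0)$. The dependence on the rank, however, is much stronger than a count of parameters suggests. The number of parameters in $\Pi$ is linear in $r$, whereas the sample size needed for a given accuracy is raised to the power $2r+1$. By (II), confidence intervals with coverage above $1/2$ throughout the class cannot be uniformly shorter than $\rho_T$, up to logarithms. By (I), intervals of that length exist.

\subsubsection{Persistence}
In a scalar autoregression with adjustment speed $\lambda\gg1/T$, the estimation error is of order $\sqrt{\lambda/T}$ \cite{GP}, so persistence helps. In a large system it hurts. The hardest models in $\cP(r,0)$ have speed $T^{-1/(2r+1)}$, which is far from the local-to-unity range. They are not exotic. Up to a small perturbation and an unknown rotation, they consist of independent random walks and $r$ textbook pairs
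\[
 \Delta X^1_t=-\lambda(X^1_{t-1}-cX^2_{t-1})+\eps^1_t,\qquad \Delta X^2_t=\eps^2_t,
\]
with a common $\lambda$ and different slopes $c$.

\subsubsection{Cointegrating vectors}
Let $\kappa>0$ be fixed, and suppose that a given $r\times r$ submatrix $\Pi_{IJ}$ has a bounded inverse. The rows of $\Pi_{IJ}^{-1}\Pi_{I\cdot}$ are then the cointegrating vectors normalized on the coordinates $J$. By (I), every coordinate of these vectors can be estimated with error $T^{-1/2}$, up to logarithms. No threshold on $\kappa$ in terms of $T/N$ is needed.

\section{Outline of the proofs}\label{sec_outline}

We write $x\lesssim y$ if $x\le cy$, and $x\prec y$ if $x\le(\log T)^cy$, for large $T$ and a constant $c$ depending only on $r,K,\gamma_1,\gamma_2$.

\subsection{The square root formula}

\begin{lemma}\label{lem_sqrt}
We have $\Pi=(C-U)\Sigma^{-1}$, $\;C\Sigma^{-1}C^*=U\Sigma^{-1}U$, and $C_\varphi=\varphi(A)C$. The ranges of $C$ and $U$ lie in $\range\Pi$.
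\end{lemma}
\begin{proof}
By \eqref{eq_state}, $\E\zeta_{t-1}Y_t^*=U$. Hence $C=\E\zeta_tY_t^*=U+\Pi\Sigma$ and $\E Y_{t+h+1}Y_t^*=A^hC$. Taking variances in $\zeta_t=\zeta_{t-1}+\Pi Y_t$ gives $\Pi U+U\Pi^*+\Pi\Sigma\Pi^*=0$. Therefore
\[
 C\Sigma^{-1}C^*=U\Sigma^{-1}U+\Pi U+U\Pi^*+\Pi\Sigma\Pi^*=U\Sigma^{-1}U .
\]
The last claim holds because $\zeta_t\in\range\Pi$.
\end{proof}

If $\Sigma=I$, then $U=(CC^*)^{1/2}$, which is \eqref{eq_sqrt}. The eigenvalues of $U$ are then the population versions of Johansen's squared canonical correlations.

The lemma suggests the exponent, as follows. For a unit vector $e$, the numbers $m_p=e^*U^pe$ are the moments of a measure with at most $r$ non-zero atoms. We need $m_1$. The higher powers $U^2=CC^*$, $U^3=(C^2-\Pi C)C^*,\dots$ are polynomials in the autocovariances, so $m_2,m_3,\dots$ can be estimated directly. The atoms and their weights are determined by $m_2,\dots,m_{2r+1}$, but not by $m_2,\dots,m_{2r}$. At speed $\lambda$ the moment $m_p$ has size $\lambda^p$, and smoothing reduces its estimation error to $T^{-1/2}\lambda^{p/2}$. For $p=2r+1$ these two quantities agree at $\lambda=T^{-1/(2r+1)}$.

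\subsection{Proof of Theorem \ref{thm_main}}

The following three statements make this reasoning precise.

\begin{proposition}\label{prop_conc}
With probability tending to $1$, uniformly over $\cP(r,0)$ and $\mu$, every sample moment of every pair $(i,j)$ has error $\prec T^{-1/2}$.
\end{proposition}

\begin{proposition}\label{prop_stab}
Let $\eta\ge T^{-1/2}$. Suppose that the moments of the pair $(i,j)$ in two models $(\Pi,\Lambda),(\Pi',\Lambda')\in\cP(r,\kappa)$ differ by at most $\eta$. Then
\[
 |\Pi_{ij}-\Pi'_{ij}|+|\Lambda_{ij}-\Lambda'_{ij}|\prec\eta\,\bar\kappa^{\,1/2-r}.
\]
\end{proposition}

\begin{proposition}\label{prop_priors}
Let $N\asymp T$ and $\kappa\le(\log T)^{-2}$. There are two distributions of triples $(\Pi,\Lambda,e)$, with $(\Pi,\Lambda)\in\cP(r,\kappa)$ and $e$ a unit vector, and a number $d_T\asymp\rho_T(\log T)^{-r-1}$, with the following properties.
\begin{enumerate}
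\item[(i)] For $\mu=0$, the two laws of $(\Delta X_1,\dots,\Delta X_T,e)$ are at total variation distance $o(1)$.
\item[(ii)] For a deterministic $m_T$, we have $e^*\Pi e=m_T+o_p(d_T)$ under the first distribution and $e^*\Pi e=m_T-d_T+o_p(d_T)$ under the second. The same is true of $e^*\Lambda e$, with another $m_T$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_main}]
On the event of Proposition \ref{prop_conc}, the moments of the model chosen in Step 5 differ from the true ones by $\prec T^{-1/2}$. Proposition \ref{prop_stab} then gives (I).

For (II), first let $i=j$, and let $e_i$ be the coordinate vector. Suppose that $\kappa\le(\log T)^{-2}$. Given the data and the vector $e$ of Proposition \ref{prop_priors}, rotate the data by an orthogonal matrix which depends only on $e$ and maps $e$ to $e_i$. Apply $\widehat\vartheta$ to the result. The class is rotation invariant, so this estimator of $e^*\Pi e$ errs by more than $d_T/3$ with probability at most $p_T=\sup\Prob(|\widehat\vartheta-\Pi_{ii}|>d_T/3)$. Comparing it with $m_T-d_T/2$ gives a test between the two laws whose error probabilities sum to at most $2p_T+o(1)$. By (i), $\liminf p_T\ge1/2$. The argument for $\Lambda_{ii}$ is the same.

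If $\kappa>(\log T)^{-2}$, then $\rho_T\le T^{-1/2}(\log T)^{2r-1}$ and a parametric bound suffices. Take $\Pi=-(1/2+x)e_ie_i^*$ and $\Lambda=I+xe_ie_i^*$, with $x=0$ or $x=T^{-1/2}/\log T$. The two models differ only in one stationary scalar autoregression, and their Kullback--Leibler divergence is $O(Tx^2)=o(1)$.

In both cases the separation is of larger order than $\rho_T(\log T)^{-2r-1}$. Finally, let $i\ne j$ and $e_\pm=(e_i\pm e_j)/\sqrt2$. Restrict attention to models in which $e_-^*X_t$ is a standard random walk independent of the orthogonal coordinates. Then $\Pi_{ij}=e_+^*\Pi e_+/2$ and $\Lambda_{ij}=(e_+^*\Lambda e_+-1)/2$, so the diagonal case in dimension $N-1$ applies.
\end{proof}

\section{Conclusion}\label{sec_concl}

In a large cointegrated VAR the rank determines the exponent in the rate of estimation, and not only the constant. The reason is that $\Pi$ is a non-smooth function of the autocovariances of the increments. With rank $r$, the singularity can be bypassed only by statistics of degree $2r+1$ in those autocovariances.

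Several questions remain. We have not identified the exact power of the logarithm, nor the exact rate for growing $r$. The upper bound is proved for Gaussian errors and order one, while the lower bound applies to any larger class of models. The estimator was designed to establish the rate, and we make no claim about its behaviour in small samples. A practical version with a limit distribution would turn Theorem \ref{thm_main} into a tool for applied work.

\section{Appendix}

\subsection{Standard facts and normalization}\label{sec_tools}

An event is called \emph{overwhelming} if its probability is at least $1-\exp(-c\log^2T)$. An intersection of polynomially many such events is again overwhelming. We use the following facts.
\begin{enumerate}
\item[(F1)] A centered quadratic form in Gaussian variables exceeds $x$ standard deviations in modulus with probability $\lesssim e^{-cx}$ \cite{RV}.
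\item[(F2)] For $p\le q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt q$, with probability at least $1-2e^{-x^2/2}$ \cite{DS}.
\item[(F3)] The sample covariance $\widehat V$ of $N$ independent $\mathcal N(0,V)$ vectors satisfies $\E\|\widehat V-V\|\lesssim(\|V\|\tr V/N)^{1/2}+\tr V/N$ \cite{KL}.
\item[(F4)] The total variation distance between $\mathcal N(0,V)$ and $\mathcal N(0,V')$ is $\lesssim\|V^{-1}\|\,\|V'-V\|_F$. This follows from Pinsker's inequality.
\item[(F5)] For $N\ge2k$, the $k\times k$ corner $R$ of a uniformly random $N\times N$ orthogonal matrix has density proportional to $\det(I-RR^*)^{(N-2k-1)/2}$ on $\|R\|<1$ \cite[(3.113)]{For}.
\end{enumerate}

In Sections \ref{sec_conc} and \ref{sec_stab} we pass to the coordinates $\Sigma^{-1/2}X_t$, so that $\Sigma=I$. The bounds on $\Lambda$, $\Psi$ and $f$ change only by constants. The moment \eqref{eq_moments} becomes $a^*G_1\cdots G_mb$, where $a=\Sigma^{1/2}e_i$ and $b=\Sigma^{1/2-\sigma}e_j$ are computed with the original $\Sigma$ and have bounded length. Its sample version becomes $a^*\widehat G_1\widehat\Omega\cdots\widehat G_m\widehat\Omega^\sigma b$. By Lemma \ref{lem_sqrt}, the original entries are
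\begin{equation}\label{eq_targets}
 \Pi_{ij}=a^*Cb-a^*Ub\quad(\sigma=1),\qquad \Lambda_{ij}=\Sigma_{ij}-a^*Ub\quad(\sigma=0).
\end{equation}
Since $CC^*=U^2$, and $C_\varphi$ is the integral of $f(\omega)e^{\ii\omega}\varphi(e^{\ii\omega})$, we have
\begin{equation}\label{eq_L1}
 \|\varphi(A)U\|=\|C_\varphi\|\lesssim\|\varphi\|_{L^1}.
\end{equation}
Norms of filters are taken on the unit circle. For $\lambda\in\cL$,
\[
 |F_\lambda|\le1,\qquad \|F_\lambda\|_{L^2}^2=\frac{\lambda}{2+\lambda},\qquad \|F_\lambda\|_{L^1}\lesssim\lambda\log T .
\]
In particular $\|\varphi\|_{L^2}\le1$ for $\varphi\in\cD$.

\subsection{Proof of Proposition \ref{prop_conc}}\label{sec_conc}

\emph{Reduction to independent stretches.} Let $\mathbb P$ be the joint law of the stretches of Step 1, and let $\mathbb Q$ be the product of their marginal laws. By \eqref{eq_state},
\begin{equation}\label{eq_triang}
 Y_t-\Pi(Y_1+\dots+Y_{t-1})=\zeta_0+\eps_t ,
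\end{equation}
and this linear map has determinant $1$. Hence the differential entropy of a stretch of length $p$ exceeds that of $p$ errors by $\frac12\log\det(I+p\Lambda^{-1}U)$. This excess is non-negative and $\lesssim\log T$, because $U$ is bounded and has rank at most $r$. The divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the sum of the marginal entropies minus the joint entropy, so it is $\lesssim\log T$. For any event $\mathcal A$,
\[
 \mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}.
\]
It is therefore enough to bound each of the polynomially many errors on a $\mathbb Q$-overwhelming event. Under $\mathbb Q$, the series $Y^{(l)}$ are independent copies of $Y$. All bounds in the rest of this proof hold on overwhelming events.

\emph{The matrix $\widehat\Omega$.} Let $\cE$ be the span of $\range\Pi$, $\range C^*$ and $b$. Its dimension is $k\le2r+1$. Let $P_\cE$ be the orthogonal projector onto $\cE$. Every autocovariance $A^hC$ equals $P_\cE A^hCP_\cE$. Split the $N\times T_0$ matrix $Y^{(0)}$ into its rows $Y_\cE$ along $\cE$ and its rows $Y_\perp$ along $\cE^\perp$. Then $Y_\perp$ is a standard Gaussian matrix independent of $Y_\cE$.

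The $\cE$-block of $(Y^{(0)}Y^{(0)*})^{-1}$ is $(Y_\cE MY_\cE^*)^{-1}$, where $M$ projects onto the orthogonal complement of the rows of $Y_\perp$. This is a uniformly random projector of rank $T_0-N+k$, independent of $Y_\cE$. By (F1), $\|Y_\cE Y_\cE^*/T_0-I\|\prec T^{-1/2}$. For a unit vector $x$ independent of $M$, the number $x^*Mx$ is distributed as a ratio of chi-squared variables, so (F1) gives $|x^*Mx-(1-N/T_0)|\prec T^{-1/2}$. By polarization on the row space of $Y_\cE$,
\begin{equation}\label{eq_Omega}
 \|P_\cE(\widehat\Omega-I)P_\cE\|\prec T^{-1/2}.
\end{equation}
By (F2), all singular values of $Y_\perp$ are of order $\sqrt T$. The block inversion formula now gives $\|\widehat\Omega\|\lesssim1$.

\emph{One factor.} Let $\varphi\in\cD$. In the disc $|z|\le1+\theta/2$ we have $|F_\lambda|\le2$. Hence $|\varphi_h|\lesssim\theta^{-1/2}(1+\theta/2)^{-h}$, and the bias of $\widehat C_\varphi$ is smaller than any power of $T$. For fixed unit vectors $x,y$, the number $x^*\widehat C_\varphi y$ is a quadratic form in a Gaussian vector with bounded covariance. The matrix of the form has Frobenius norm at most $n^{-1/2}\|\varphi\|_{L^2}$. By (F1),
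\begin{equation}\label{eq_letter}
 |x^*(\widehat C_\varphi-C_\varphi)y|\prec T^{-1/2}.
\end{equation}
Let $x$ or $y$ run over a basis, and use $N\le T$ and \eqref{eq_L1}. This gives $|\widehat C_\varphi y|\prec1$ and $|\widehat C_\varphi^*x|\prec1$.

\emph{Products.} We have
\[
 a^*\widehat G_1\widehat\Omega\cdots\widehat G_m\widehat\Omega^\sigma b-a^*G_1\widehat\Omega\cdots G_m\widehat\Omega^\sigma b=\sum_{l=1}^m x_l^*(\widehat G_l-G_l)y_l ,
\]
where $x_l$ depends only on $Y^{(0)},\dots,Y^{(l-1)}$, and $y_l$ only on $Y^{(0)}$. Here $|y_l|\lesssim1$, and $|x_l|\prec1$ by induction on $l$. Applying \eqref{eq_letter} conditionally, the sum is $\prec T^{-1/2}$. Since $G_l=P_\cE G_lP_\cE$ and $b\in\cE$, the bound \eqref{eq_Omega} lets us replace each $\widehat\Omega$ by $I$ at the same cost. The bound for $\widehat\Sigma_{ij}$ is immediate from (F1). \qed

\subsection{Proof of Proposition \ref{prop_stab}}\label{sec_stab}

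Each model is normalized separately, as in Section \ref{sec_tools}. Primes refer to the second model. Let $\|\varphi\|_\cD$ be the least sum of the absolute values of the coefficients in a representation of $\varphi$ as a linear combination of elements of $\cD$. Suppose that $m\le2r+1$ and $G_l\in\{C_{\varphi_l},C^*_{\varphi_l}\}$. By multilinearity,
\begin{equation}\label{eq_multi}
 |a^*G_1\cdots G_mb-a'^*G_1'\cdots G_m'b'|\le\eta\prod_l\|\varphi_l\|_\cD .
\end{equation}

\emph{Choice of filters.} List the non-zero eigenvalues of $\Pi$ and of $\Pi'$ together, with algebraic multiplicities, as $\pi_1,\dots,\pi_d$. We have $d\le2r$, $\mathrm{Re}\,\pi_l<0$ and $|\pi_l|<2$. By the pigeonhole principle there is $\lambda_-\in\cL$ with $\lambda_-\prec\theta$ such that no $|\pi_l|$ lies in $(\lambda_-,\lambda_-\log^2T]$. Call $\pi_l$ \emph{slow} if $|\pi_l|\le\lambda_-$, and \emph{fast} otherwise. Fast eigenvalues have modulus at least $\bar\kappa$. Let $\lambda_+$ be the smallest element of $\cL$ which is at least every $|\pi_l|$. Define
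\[
 q(z)=\prod_{\text{slow}}\frac{1+\pi_l-z}{1+\lambda_--z},\qquad
 \psi(z)=1-\prod_{l=1}^d\frac{1+\pi_l-z}{1+\lambda_+-z},\qquad
 g=\sum_{\lambda\in\cL}\lambda^{-1/2}F_\lambda ,
\]
and put $\varphi=gq$ and $\chi(z)=(1-z)\varphi(z)$. These filters have real coefficients and are common to both models. We have
\[
 \frac{1+\pi-z}{1+\lambda-z}=1-\Bigl(1-\frac\pi\lambda\Bigr)F_\lambda,\qquad (1-z)F_\lambda=\lambda(1-F_\lambda).
\]
Thus $1-q$ and $\psi$ are polynomials in $F_{\lambda_-}$ and $F_{\lambda_+}$, respectively, with bounded coefficients and no constant term. Also, $\chi=q\sum_\lambda\lambda^{1/2}(1-F_\lambda)$ is a combination, with bounded total weight, of products of at most $2r+1$ functions $F_\lambda$. Consequently
\begin{equation}\label{eq_norms}
 \|\psi\|_\cD\lesssim\lambda_+^{1/2},\qquad \|\chi^p\varphi\|_\cD\lesssim\log T\quad(0\le p\le2r-1).
\end{equation}
The Cayley--Hamilton theorem on $\range\Pi$ gives $C_\psi=C$, and likewise in the second model. So $|a^*Cb-a'^*C'b'|\lesssim\eta$. By \eqref{eq_targets}, it remains to compare $a^*Ub$ with $a'^*U'b'$.

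\emph{The operator $R$.} Put $R=\varphi(A)U$, so that $\|R\|\prec1$ by \eqref{eq_L1}. Since $U=C-\Pi$ and $U^2=CC^*$, for $p\ge1$ we have
\[
 R^pU=\bigl(C_\varphi+\chi(A)\bigr)^{p-1}C_\varphi C_\psi^* .
\]
Expand the power and absorb each $\chi(A)$ into the factor on its right. We obtain $2^{p-1}$ products. Each consists of at most $p$ matrices $C_{\chi^l\varphi}$ with $l<p$, followed by $C_\psi^*$. By \eqref{eq_multi} and \eqref{eq_norms},
\begin{equation}\label{eq_Rp}
 |a^*R^pUb-a'^*R'^pU'b'|\prec\eta\lambda_+^{1/2},\qquad 1\le p\le2r .
\end{equation}
We must pass from these values of $p$ to $p=0$.

Let $\cV$ be the invariant subspace of $\Pi$ belonging to its fast eigenvalues. The matrix $q(A)$ maps $\range\Pi$ into $\cV$, so $R$ maps $\R^N$ into $\cV$. Write $R_\cV$ for the restriction of $R$ to $\cV$. Put $E=(I-q(A))U$. By \eqref{eq_L1},
\begin{equation}\label{eq_E}
 \|E\|\lesssim\lambda_-\log T,\qquad\text{and $E=0$ if there are no slow eigenvalues.}
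\end{equation}

\begin{lemma}\label{lem_det}
We have $|\det R_\cV|\gtrsim\prod|\pi_l|^{1/2}$, where the product is over the fast eigenvalues of $\Pi$. Moreover, $\|(I-R_\cV^{-1}R)U\|\le2\|E\|$.
\end{lemma}

\begin{proof}
If $\cV=0$, then $U=E$ and there is nothing to prove. Otherwise let $P$ be the orthogonal projector onto $\cV$, let $\Pi_\cV$ be the restriction of $\Pi$, and let $U_\cV$ be the restriction of $PU$.

Let $\lambda>\lambda_-\log^2T$ be the least modulus of an eigenvalue of $\Pi_\cV$. The matrix $F=\lambda(\lambda-\Pi_\cV)^{-1}$ is the restriction of $\Psi(1/(1+\lambda))$, so it is bounded. The eigenvalues of $I-F$ have modulus at least $1/2$, and $\dim\cV\le r$. Hence $(I-F)^{-1}$ is bounded as well. Since $\Pi_\cV^{-1}=-\lambda^{-1}F(I-F)^{-1}$, the singular values of $\Pi_\cV$ are $\gtrsim\lambda_-\log^2T$.

For every $x$ we have $|\Pi^*x|\le|C^*x|+|Ux|=2|Ux|$. Thus $\Pi P\Pi^*\le\Pi\Pi^*\le4U^2$. The square root is operator monotone, so $(\Pi_\cV\Pi_\cV^*)^{1/2}\le2U_\cV$. Therefore
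\[
 \det U_\cV\gtrsim\prod|\pi_l|,\qquad \|U_\cV^{-1}\|\,\|E\|\lesssim1/\log T .
\]
Put $Q=q(A)U=U-E$, and let $Q_\cV$ be its restriction to $\cV$. It follows that $|\det Q_\cV|\gtrsim\prod|\pi_l|$ and $\|Q_\cV^{-1}\|\,\|E\|=o(1)$.

For a fast eigenvalue $\pi$, all the numbers $F_\lambda(1+\pi)$ have positive real part. The one with $\lambda\in\cL\cap[|\pi|,2|\pi|)$ has real part at least $1/4$. Hence $|g(1+\pi)|\gtrsim|\pi|^{-1/2}$. As $R=g(A)Q$, this proves the first claim.

For the second, $(I-P)Q=0$ gives $\|U(I-P)\|=\|(I-P)U\|\le\|E\|$, and so $\|Q(I-P)\|\le2\|E\|$. The operator $I-R_\cV^{-1}R=I-Q_\cV^{-1}Q$ vanishes on $\cV$. On $\cV^\perp$ its norm is at most $1+2\|Q_\cV^{-1}\|\,\|E\|\le2$. Multiplying by $U$ and using $\|(I-P)U\|\le\|E\|$ completes the proof.
\end{proof}

\emph{Conclusion.} Consider the polynomial
\[
 \wp(x)=\frac{\det(R_\cV-x)\det(R'_{\cV'}-x)}{\det R_\cV\,\det R'_{\cV'}}=1+\sum_{p=1}^{2r}c_px^p .
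\]
By Lemma \ref{lem_det}, $|c_p|\prec\prod_{\text{fast}}|\pi_l|^{-1/2}$, where the product now covers both models. The matrix $\wp(R)$ vanishes on $\cV$ and is the identity on $\ker R$. Hence $\wp(R)=I-R_\cV^{-1}R$, and
\[
 a^*Ub=-\sum_{p=1}^{2r}c_p\,a^*R^pUb+O(\|E\|).
\]
The same relation holds in the second model, with the same $c_p$. Subtract the two and use \eqref{eq_Rp}.

If there are no fast eigenvalues, all $c_p$ vanish. Otherwise $\lambda_+\le2\max|\pi_l|$, so the factor $\lambda_+^{1/2}$ in \eqref{eq_Rp} cancels the contribution of the largest eigenvalue to $c_p$. At most $2r-1$ fast eigenvalues remain, and each contributes at most $\bar\kappa^{-1/2}$. In either case,
\[
 |a^*Ub-a'^*U'b'|\prec\eta\,\bar\kappa^{\,1/2-r}+\|E\|+\|E'\| .
\]
By \eqref{eq_E}, the last two terms vanish unless there is a slow eigenvalue. If there is one, then $\bar\kappa\le\lambda_-\prec\theta$, and these terms are $\prec\theta=T^{-1/2}\theta^{1/2-r}\prec\eta\,\bar\kappa^{\,1/2-r}$. \qed

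\subsection{A family of systems with matching moments}\label{sec_family}

We now prepare the proof of Proposition \ref{prop_priors}. The normalization $\Sigma=I$ is no longer used. Put
\begin{equation}\label{eq_scales}
 k=2r+1,\qquad \lambda=2\bar\kappa,\qquad \xi=\sqrt{\lambda\log T},\qquad \tau_1=T^{-1/2}\lambda^{-r-1/2}(\log T)^{-r-1}.
\end{equation}
Since $\theta\le\bar\kappa\le(\log T)^{-2}$, we have
\begin{equation}\label{eq_small}
 \xi\to0,\qquad \tau_1\to0,\qquad \tau_1\sqrt N\to\infty,\qquad \tau_1\sqrt N\,\xi^{2r+1}\to0 .
\end{equation}

To a bounded square matrix $B$ we attach the model
\begin{equation}\label{eq_model}
 \Pi=\lambda(I-\lambda B/2)^{-1}B,\qquad \Lambda=(I-\lambda B/2)^{-1}(I-\lambda B^*/2)^{-1}.
\end{equation}
Let $s=\frac2\lambda\cdot\frac{1-z}{1+z}$, which maps the unit disc onto $\mathrm{Re}\,s>0$. A direct computation gives $\Psi(z)=(I-B/s)^{-1}(I-\lambda B/2)$. Hence
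\begin{equation}\label{eq_f}
 f(\omega)^{-1}=(I-B/s)^*(I-B/s),\qquad s=\frac{2\ii}\lambda\tan\frac\omega2 .
\end{equation}

Choose distinct $t_1,\dots,t_r\in(0,1/10)$, put $x_l=(1+t_l^2)/2$, and choose small weights $w_l>0$. Let $m_p=\sum_lw_lx_l^p$. The map $(x,w)\mapsto(m_1,\dots,m_{2r})$ is a local diffeomorphism, because its Jacobian is a non-zero multiple of a confluent Vandermonde determinant. So we can let $(x,w)$, and with it $t$, depend smoothly on a parameter $\tau$ near $0$, in such a way that
\[
 m_1(\tau)=m_1(0)+\tau,\qquad m_2,\dots,m_{2r}\ \text{do not depend on }\tau .
\]
Define a $k\times k$ matrix and a vector, both depending on $\tau$, by
\[
 B=\bigoplus_{l=1}^r\begin{pmatrix}-1&t_l\\0&0\end{pmatrix}\oplus0,\qquad
 u=\bigoplus_{l=1}^r\sqrt{w_l}\begin{pmatrix}1\\(1-x_l)/t_l\end{pmatrix}\oplus u_0 ,
\]
where $u_0>0$ is chosen so that $|u|=1$. We can write $B=\alpha\beta^*$, where $\alpha,\beta$ are $k\times r$, smooth in $\tau$, and $\beta^*\alpha=-I$. Since $B^2=-B$, we have $(I-B/s)^{-1}=I+B/(1+s)$. The norm of this matrix is at most $1.1$ for $\mathrm{Re}\,s\ge0$. By \eqref{eq_f},
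\begin{equation}\label{eq_D}
 D(\omega):=f(\omega)-I=h(\omega)C_0+\overline{h(\omega)}C_0^*,\qquad h=\frac1{1+s},\quad C_0=B+\tfrac12BB^* .
\end{equation}
Note that $|h(\omega)|\le\min(1,\lambda/|\omega|)$ for $|\omega|\le\pi$.

\begin{lemma}\label{lem_words}
We have $u^*Bu=-m_1(0)-\tau$ and $C_0u=0$. If $\mathcal W$ is any product of $m\le2r$ matrices, each equal to $C_0$ or $C_0^*$, then $u^*\mathcal Wu$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
Consider one block, and put $y=(1,(1-x)/t)^*$. Then $y^*By=-x$. Also $C_0=e_1c^*$ with $c=(x-1,t)^*$, and
\[
 c^*y=0,\qquad e_1^*y=1,\qquad c^*e_1=x-1,\qquad c^*c=x^2 .
\]
Hence $y^*\mathcal Wy=0$ unless $\mathcal W$ begins with $C_0$ and ends with $C_0^*$. In that case $\mathcal W$ contains $p\ge1$ adjacent pairs $C_0C_0^*$ and $p-1$ adjacent pairs $C_0^*C_0$, so $y^*\mathcal Wy=x^{2p}(x-1)^{m-2p}$. Summing over the blocks, $u^*\mathcal Wu$ is a fixed linear combination of $m_2,\dots,m_{2r}$.
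\end{proof}

Next we place this system in $\R^N$ by means of an $N\times k$ matrix $W$ which is only approximately an isometry. We use the following form of the Woodbury identity. If $P=(I+D)^{-1}-I$, then $I+PW^*W=(I+D)^{-1}\bigl(I-D(W^*W-I)\bigr)$, and therefore
\begin{equation}\label{eq_wood}
 (I+WPW^*)^{-1}=I+W\bigl(I-D(W^*W-I)\bigr)^{-1}DW^* .
\end{equation}
Let $f_W(\omega)$ be the right-hand side of \eqref{eq_wood} with $D=D(\omega)$.

\begin{lemma}\label{lem_embed}
There is a constant $\delta\in(0,1/10)$ such that the following holds for large $T$, whenever $|\tau|\le\delta$ and $S=W^*W$ satisfies $\|S-I\|_F\le\delta$. The function $f_W$ is the spectral density of the increments of a model $(\Pi_W,\Lambda_W)\in\cP(r,\kappa)$, and $f_W\le1.5\,I$. For $e=Wu/|Wu|$,
\[
 e^*\Pi_We=\lambda\Theta_1(S,\tau,\lambda),\qquad e^*\Lambda_We=1+\lambda\Theta_2(S,\tau,\lambda).
\]
Here $\Theta_1,\Theta_2$ are smooth functions which do not depend on $N$ or $T$, and both equal $-m_1(0)-\tau$ at $(I,\tau,0)$.
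\end{lemma}

\begin{proof}
Consider the equation $(\alpha+\beta M)^*S(\alpha+\beta M)=\alpha^*\alpha$ for a symmetric $r\times r$ matrix $M$. For $S=I$ it has the solution $M=0$, and its derivative there is $M\mapsto-2M$. The implicit function theorem gives a smooth solution $M(S,\tau)$ with $M(I,\tau)=0$. Put $B_W=W(\alpha+\beta M)\beta^*W^*$. Then
\[
 B_W-B_W^*=W(B-B^*)W^*,\qquad B_W^*B_W=WB^*BW^* .
\]
For imaginary $s$, formula \eqref{eq_f} reads $f^{-1}=I-(B-B^*)/s+B^*B/|s|^2$. Consequently
\[
 (I-B_W/s)^*(I-B_W/s)=I+W(f^{-1}-I)W^*=f_W^{-1}.
\]
So $f_W$ is the spectral density of the model \eqref{eq_model} built from $B_W$.

Write $\alpha'=\alpha+\beta M$. Then $(I-B_W/s)^{-1}=I+W\alpha'(s-\beta^*S\alpha')^{-1}\beta^*W^*$, and $\beta^*S\alpha'=-I+O(\delta)$. For small $\delta$, this function is analytic in $\mathrm{Re}\,s\ge0$ with norm at most $1.2$. The matrix $\Pi_W$ has rank $r$, and its non-zero eigenvalues are $-\lambda(1+O(\delta+\lambda))$. Also $\Lambda_W=I+O(\lambda)$. This verifies Definition \ref{def_class} and the bound on $f_W$.

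Finally, $B_W$ and $B_W^*$ preserve the range of $W$. Their action on it is given by $k\times k$ matrices which are smooth in $(S,\tau)$. The last claims now follow from \eqref{eq_model} and Lemma \ref{lem_words}.
\end{proof}

\subsection{Proof of Proposition \ref{prop_priors}}

The two distributions correspond to $\tau=0$ and $\tau=\tau_1$. In each of them we draw $W$ from a prior defined below, and take the triple $(\Pi_W,\Lambda_W,e)$ of Lemma \ref{lem_embed}.

\emph{Periodic model.} As in \cite{BG}, it is convenient to make time cyclic. Sums and products over $\omega$ run over the Fourier frequencies of period $2T$. We have
\begin{equation}\label{eq_sums}
 \sum_\omega|h(\omega)|\lesssim N\xi^2,\qquad \sum_\omega|h(\omega)|^2\lesssim N\lambda .
\end{equation}
Let $\bH$ be the real $2T\times2T$ circulant matrix with symbol $h$. On $\R^k\otimes\R^{2T}$ define
\[
 \bD=(1-T^{-10})(C_0\otimes\bH+C_0^*\otimes\bH^*),\qquad \bP=(I+\bD)^{-1}-I .
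\]
The factor $1-T^{-10}$ makes $I+\bD$ strictly positive. A matrix acting on one tensor factor is identified with its tensor product with the identity.

Given $W$, let $Y$ be a centered Gaussian $N\times2T$ array with precision matrix $I+W\bP W^*$. This matrix is positive, because $S^{-1}+\bP=(S^{-1}-I)+(I+\bD)^{-1}>0$. By \eqref{eq_wood}, the covariance of $Y$ is block circulant with symbol $f_W+O(T^{-10})$.

The autocovariances of $f_W$ decay exponentially at a rate of order $\lambda$, and $\lambda T\ge T^{2/3}$. Hence the covariance of the first $T$ columns of $Y$ is within $O(T^{-10})$, in operator norm, of that of $(\Delta X_1,\dots,\Delta X_T)$. By \eqref{eq_triang}, the latter covariance is $\gtrsim T^{-2}I$. By (F4), the two laws are at total variation distance $o(1)$, uniformly in $W$. It is therefore enough to prove (i) for the pair $(Y,v)$, where $v=Wu$.

\emph{The prior.} Let $(W,Y)$ have joint density proportional to
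\begin{equation}\label{eq_joint}
 \mathbf 1\{\|S-I\|_F\le\delta\}\,\exp\Bigl(-\frac N2\|W\|_F^2-\frac12\bigl\langle Y,(I+W\bP W^*)Y\bigr\rangle\Bigr).
\end{equation}
The conditional law of $Y$ given $W$ is the one above, and the prior is the marginal law of $W$. Its density depends only on $S$. Hence $O=WS^{-1/2}$ is a uniformly random $k$-frame independent of $S$. On the ball $\|S-I\|_F\le\delta$, the matrix $S$ has density proportional to $\exp(-N\Phi_\tau(S))$, where
\[
 2\Phi_\tau(S)=\tr S-\frac{N-k-1}N\log\det S+\frac1N\log\det\bigl(I-\bD(S-I)\bigr).
\]

\emph{Proof of (ii).} The last term of $2\Phi_\tau$ is a sum over frequencies. By \eqref{eq_sums}, this term and its first two derivatives in $(S,\tau)$ are $O(\xi^2)=o(1)$. Thus $\Phi_\tau$ is uniformly strongly convex. Its minimizer satisfies $S_\tau=I+o(1)$ and $\|S_{\tau_1}-S_0\|=o(\tau_1)$. By strong convexity and \eqref{eq_small},
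\[
 S=S_\tau+O_p(N^{-1/2})=S_\tau+o_p(\tau_1).
\]
For $l=1,2$, Lemma \ref{lem_embed} gives $\Theta_l(S_{\tau_1},\tau_1,\lambda)-\Theta_l(S_0,0,\lambda)=-\tau_1(1+o(1))$. This proves (ii) with $d_T=\lambda\tau_1\asymp\rho_T(\log T)^{-r-1}$.

\emph{The law of $Y$ alone.} Let $\mathbb G$ be the law of a standard Gaussian $N\times2T$ array. Write the covariance of $Y$ given $W$ as $I+O\Gamma O^*$. Here $\Gamma$ is block circulant, and its $k\times k$ symbol satisfies $\|\Gamma(\omega)\|<1$ and $\|\Gamma(\omega)\|\lesssim|h(\omega)|$. Let primes denote an independent draw from the same prior, and put $R=O^*O'$. A Gaussian integral shows that the likelihood ratio of $Y$ with respect to $\mathbb G$ has second moment
\[
 \E\prod_\omega\bigl|\det\bigl(I-\Gamma(\omega)R\,\Gamma'(\omega)R^*\bigr)\bigr|^{-1/2}.
\]
We have $1-px\ge(1-x)^p$ for $p,x\in[0,1]$, and $1-\|R\|^2\ge\det(I-RR^*)$. With \eqref{eq_sums}, the second moment is therefore at most $\E\det(I-RR^*)^{-cN\lambda}$. By Laplace's method, the integral of $\det(I-RR^*)^y$ over $\|R\|<1$ is asymptotic to a constant times $y^{-k^2/2}$ as $y\to\infty$. Since $\lambda\to0$, (F5) shows that the second moment tends to $1$. Hence, for both values of $\tau$, the law of $Y$ is at total variation distance $o(1)$ from $\mathbb G$.

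\emph{The law of $v$ given $Y$.} It remains to show that the two conditional laws of $v$ given $Y$ are at total variation distance $o_p(1)$ when $Y\sim\mathbb G$. Put $Z=Y/\sqrt N$ and $\Xi=Z^*Z-I$. Let $\bJ$ be the circulant matrix with symbol $|h|^{1/2}$. Then $\bD=\bJ\bD_0\bJ$, where $\bD_0$ and $\partial_\tau\bD_0$ have bounded norm. By (F3) and \eqref{eq_sums},
\begin{equation}\label{eq_good}
 \|\bJ\Xi\bJ\|=O_p(\xi),\qquad \|Z\bJ\|=O_p(1),\qquad \|Z\bJ\|_F=O_p(\sqrt N\xi).
\end{equation}

The exponent in \eqref{eq_joint} is quadratic in $W$ as well as in $Y$. View $W$ as an element of $\R^k\otimes\R^N$. Given $Y$, it has the Gaussian density with precision $N(I+Z\bP Z^*)$, restricted to the set $\|S-I\|_F\le\delta$. Applying \eqref{eq_wood} with $Z$ in place of $W$, we get
\begin{equation}\label{eq_series}
 (I+Z\bP Z^*)^{-1}=I+\sum_{m\ge1}Z\bD(\Xi\bD)^{m-1}Z^*=I+\sum_{m\ge1}Z\bJ\bD_0(\bJ\Xi\bJ\bD_0)^{m-1}\bJ Z^* .
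\end{equation}
By \eqref{eq_good}, the series converges with probability tending to $1$. It then also converges with $y\bD$ in place of $\bD$, for every $y\in[0,1]$. The precision matrix is invertible along this path, so it is positive definite.

By \eqref{eq_good}, the sum in \eqref{eq_series} has operator norm $O_p(1)$ and trace norm $O_p(N\xi^2)=o_p(N)$. Under the unrestricted Gaussian law, $S$ therefore has mean $I+o_p(1)$, and its entries have variance $O_p(1/N)$. So dropping the restriction changes the conditional law by $o_p(1)$ in total variation.

Without the restriction, $\sqrt N\,v$ is centered Gaussian with covariance
\[
 V_\tau=I+\sum_{m\ge1}Z\,u^*\bD(\Xi\bD)^{m-1}u\,Z^* .
\]
The matrix $\Xi$ acts only on the time index. Hence the $m$th term is a linear combination of matrices which do not depend on $\tau$. The coefficients are the numbers $u^*\mathcal Wu$, where $\mathcal W$ runs over the products of $m$ matrices $C_0$ or $C_0^*$.

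By Lemma \ref{lem_words}, the term $m=1$ vanishes, so $\|V_\tau-I\|=O_p(\xi)$. By the same lemma, the terms with $m\le2r$ do not depend on $\tau$. The $\tau$-derivative of the $m$th term has Frobenius norm at most
\[
 c^m\,\|Z\bJ\|_F\,\|Z\bJ\|\,\|\bJ\Xi\bJ\|^{m-1}.
\]
Summing over $m\ge2r+1$, and using \eqref{eq_good} and \eqref{eq_small}, we obtain
\[
 \|V_{\tau_1}-V_0\|_F=O_p\bigl(\tau_1\sqrt N\,\xi^{2r+1}\bigr)=o_p(1).
\]
By (F4), the two conditional laws of $v$ are at total variation distance $o_p(1)$. This proves (i). \qed

\end{document}
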